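# Ordered Variational Inequalities with Pointwise Polynomial Mappings in $C(K)$ and Hereditary Indecomposability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the compact Hausdorff spaces $K$ for which the linear ordered variational inequality $ax^*(y-x^*)\succcurlyeq0$ is solvable on every order interval of the Banach lattice $C(K)$, for every $a\in C(K)$. They are the hereditarily indecomposable F-spaces. On these spaces, $ax$ may be replaced by any polynomial in one variable with coefficients in $C(K)$. The same spaces are characterized by the solvability of feasible ordered complementarity problems of this form, and by the intermediate value theorem for such polynomials. We obtain infinite connected examples, which answers a question of Henriksen, Larson, and Martinez.

## 1. Introduction

Let $X$ and $U$ be Banach lattices, $C$ a nonempty convex subset of $X$, and $f$ a mapping from $C$ into the space $\mathscr L_b(X,U)$ of order bounded operators. The ordered variational inequality $\mathrm{VOI}(C,f)$ of Li and Wen [1] asks for an $x^*\in C$ with

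$$f(x^*)(y-x^*)\succcurlyeq0,\quad\forall y\in C.\tag{1}$$

When $C$ is a cone, their ordered complementarity problem $\mathrm{OCP}(C,f)$ asks for an $x^*\in C$ with

$$f(x^*)(x^*)=0,\qquad f(x^*)(y)\succcurlyeq0,\quad\forall y\in C.\tag{2}$$

They call these problems linear when $f$ is linear. Their main existence theorem assumes compactness and a comparability condition on $f$, and it holds for every $U$. Here we ask *which property of the lattice itself decides solvability* when these assumptions are absent.

The question already arises for the simplest linear problem. Take $X=U=C(K)$, where $K$ is a compact Hausdorff space. Given $a\in U$ and an order interval $[u,v]$, we seek $x^*\in[u,v]$ such that

$$a\,x^*\,(y-x^*)\succcurlyeq0,\quad\forall y\in[u,v].\tag{3}$$

At each point of $K$ this is a solvable scalar problem, but the scalar solutions need not fit together. For instance, let $K=[-3,3]$, $a=-1$, $u(k)=k-1$, and $v(k)=k+1$. The scalar solutions are $k-1$ for $k\le1$, $0$ for $|k|\le1$, and $k+1$ for $k\ge-1$. They form a zigzag that contains the graph of no continuous function on $K$.

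We prove that (3) is always solvable if and only if $K$ is an F-space and, of any two intersecting continua in $K$, one contains the other. The first condition is equivalent to the countable interpolation property of $C(K)$ [2]. The second is hereditary indecomposability, the property for which the pseudo-arc is known. Together they also give solvability when $ax$ is replaced by a polynomial of any degree.

Complementarity problems in vector lattices were studied by Borwein and Dempster [3], and a fixed point theorem over the Dedekind complete lattice $L^0$ appears in [4]. The work closest to ours comes from two other fields.

In 1996, Henriksen, Larson, and Martinez [5] examined several forms of the intermediate value theorem for polynomials over $C(K)$; see also [6]. They found the two conditions above to be necessary for most of these forms and obtained positive results for zero-dimensional F-spaces. They left open whether an infinite compact connected space can satisfy such a theorem. We show that their necessary conditions are sufficient and that connected examples exist.

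In 2016, Hoehn and Oversteegen [7, Theorem 20] showed that a map from a hereditarily indecomposable metric compactum to a graph $G$ lifts approximately into any neighborhood of a set separating the top of $G\times[0,1]$ from its bottom. Our method gives this without the restriction to graphs, and for polynomials on F-spaces it gives exact solutions. As in [7], we apply a theorem of Krasinkiewicz and Minc [8] repeatedly. We replace the geometric unfolding of [7] by a computation with Mal'tsev's identities $[a,a,c]=c=[c,a,a]$. This computation is modeled on Moore's horn-filling argument for simplicial groups and its extension to Mal'tsev algebras (see [9]).

Section 2 establishes a selection lemma for hereditarily indecomposable spaces. Section 3 contains the main theorem (Theorem 7) and an approximate version for continuous nonlinearities. Section 4 treats order-optimal solutions. Section 5 gives the connected examples and shows that Theorem 7 does not extend to polynomial systems in two unknowns.

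## 2. Preliminaries

Throughout, $K$ is a nonempty compact Hausdorff space, $U=C(K)$ is the Banach lattice of real continuous functions, and $\mathbf 1$ is its unit.

The space $K$ is an *F-space* if $\{h>0\}$ and $\{h<0\}$ have disjoint closures for every $h\in U$. By Tietze's theorem, this property passes to closed subspaces. We use two standard properties of F-spaces [10, Theorem 14.25].

**(F1)** For $h\in U$, every bounded continuous function on $\{h\ne0\}$ extends continuously to $K$.

**(F2)** The ring of germs of continuous functions at any point $k$ has no zero divisors. Thus, if finitely many functions have nonzero germs at $k$, every neighborhood of $k$ contains a point at which none of them vanishes.

A *continuum* is a compact connected Hausdorff space. The space $K$, connected or not, is *hereditarily indecomposable* if, whenever two continua in $K$ meet, one contains the other. This property also passes to closed subspaces. We need the following result of Krasinkiewicz and Minc [8], in the form given in [11, Theorem 1.1]. It is trivial if $A$ or $B$ is empty.

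**Theorem 1.** *Let $K$ be hereditarily indecomposable. Let $A,B$ be disjoint closed sets and $W\supseteq A$, $V\supseteq B$ open sets. Then $K$ is the union of closed sets $K_0,K_1,K_2$ such that*

$$A\subseteq K_0,\quad B\subseteq K_2,\quad K_0\cap K_2=\emptyset,\quad K_0\cap K_1\subseteq V,\quad K_1\cap K_2\subseteq W.\tag{4}$$

A *sheaf* on $K$ is a topological space $\mathcal S$, not necessarily Hausdorff, with a local homeomorphism $\mathcal S\to K$. Its fiber over $k$ is written $\mathcal S_k$. A *section* over $D\subseteq K$ is a continuous map $s:D\to\mathcal S$ with $s(k)\in\mathcal S_k$. It is *global* if $D=K$. Every element of $\mathcal S$ lies on a section over an open set, and the set where two such sections agree is open. A section over a closed set extends to an open neighborhood of that set [12, II.3.3.1].

For a set $E$, let $ME$ be the disjoint union of $E$ and the set of formal triples $\langle a,b,c\rangle$ with $a,b,c\in E$, $a\ne b$, and $b\ne c$. Define a map $E^3\to ME$ by

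$$[a,b,c]=\begin{cases}c,&a=b,\\ a,&b=c,\\ \langle a,b,c\rangle,&\text{otherwise.}\end{cases}\tag{5}$$

Iteration gives $E\subseteq ME\subseteq M^2E\subseteq\cdots$. Each step adjoins new formal triples and has its own bracket $(M^jE)^3\to M^{j+1}E$.

For a sheaf $\mathcal S$, let $M\mathcal S$ have fibers $M\mathcal S_k$. Consider the maps $k\mapsto[a(k),b(k),c(k)]$, where $a,b,c$ are sections of $\mathcal S$ over an open set. If two such maps agree at $k$, they agree near $k$. Indeed, if the common value is a formal triple, the corresponding entries agree at $k$ and hence nearby. Otherwise each map has two adjacent entries that agree near $k$, so each coincides near $k$ with a section of $\mathcal S$.

The images of these maps therefore form a base for a topology that makes $M\mathcal S$ a sheaf. It contains $\mathcal S$ as an open subsheaf, and brackets of sections are sections. If $\mathcal S$ is an open subsheaf of $\mathcal C$, then $M\mathcal S$ is an open subsheaf of $M\mathcal C$.

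**Lemma 2.** *Let $K$ be hereditarily indecomposable and $\mathcal S$ a sheaf on $K$. If $M\mathcal S$ has a global section, then so does $\mathcal S$.*

*Proof.* Let $\sigma$ be a global section of $M\mathcal S$. The set $N=\{k:\sigma(k)\notin\mathcal S_k\}$ is closed. For $k\in N$, write $\sigma(k)=\langle a(k),b(k),c(k)\rangle$. Locally $\sigma$ is a bracket of three sections of $\mathcal S$, and at points of $N$ these must equal $a,b,c$. So $a,b,c$ are sections over $N$. Extend them to an open set $O\supseteq N$, and shrink $O$ so that $\sigma=[a,b,c]$ on $O$.

The sets

$$V=\{k\in O:a(k)=b(k)\},\qquad W=\{k\in O:b(k)=c(k)\}$$

are open, and $V\cup W=O\setminus N$. We have $\sigma=c$ on $V$ and $\sigma=a$ on $W$.

Choose a closed set $D\subseteq O$ whose interior contains $N$. Since $\partial D\subseteq V\cup W$, the closed sets $A=\partial D\setminus V$ and $B=\partial D\setminus W$ are disjoint, with $A\subseteq W$ and $B\subseteq V$. Take $K_0,K_1,K_2$ from Theorem 1, and put

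$$s=a\ \text{ on }D\cap K_0,\qquad s=b\ \text{ on }D\cap K_1,\qquad s=c\ \text{ on }D\cap K_2.$$

By (4), these definitions agree on overlaps, so $s$ is a section of $\mathcal S$ over $D$.

On $A$ we have $s=a=\sigma$, and on $B$ we have $s=c=\sigma$. The rest of $\partial D$ lies in $V\cap W$, where $a=b=c=\sigma$. Hence $s=\sigma$ on $\partial D$. Pasting $s$ with the restriction of $\sigma$ to $K\setminus\operatorname{int}D$ gives a global section of $\mathcal S$. □

**Lemma 3.** *For every odd $m=2n+1$ there is a map $W_m:E^m\to M^{n^2}E$, given by a composition of brackets and inclusions that does not depend on $E$, such that $W_1(x)=x$ and*

$$W_m(x_1,\dots,x_m)=W_{m-2}(x_1,\dots,x_{i-1},x_{i+2},\dots,x_m)\quad\text{whenever }x_i=x_{i+1}.\tag{6}$$

*Proof.* Let $m\ge3$, and assume that the maps of smaller index have been constructed. For $1\le i<m$, let $G_i(x)$ be the value of $W_{m-2}$ on $x$ with its entries $i$ and $i+1$ deleted. Put $E_i=\{x\in E^m:x_i=x_{i+1}\}$.

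We have $G_i=G_j$ on $E_i\cap E_j$. If $|i-j|=1$, the two shortened sequences coincide. If $|i-j|\ge2$, the induction hypothesis shows that both values equal $W_{m-4}$ applied to $x$ with both pairs deleted.

Let $\rho_ix$ be obtained from $x$ by replacing $x_{i+1}$ with $x_i$. Define $T_i:E^m\to M^{(n-1)^2+i-1}E$ by

$$T_1=G_1,\qquad T_i(x)=\big[T_{i-1}(x),\,T_{i-1}(\rho_ix),\,G_i(x)\big]\quad(2\le i<m),\tag{7}$$

using the bracket whose arguments lie in $M^{(n-1)^2+i-2}E$.

We show by induction on $i$ that $T_i=G_j$ on $E_j$ for all $j\le i$. If $x\in E_i$, then $\rho_ix=x$, and (7) gives $T_i(x)=G_i(x)$. If $x\in E_j$ with $j<i$, then $\rho_ix\in E_j\cap E_i$, so

$$T_{i-1}(\rho_ix)=G_j(\rho_ix)=G_i(\rho_ix)=G_i(x).$$

Now (7) gives $T_i(x)=T_{i-1}(x)=G_j(x)$. Since $(n-1)^2+m-2=n^2$, we may take $W_m=T_{m-1}$. □

A *list* on an open set $O\subseteq K$ is a sequence $r=(r_1,\dots,r_m)$ of continuous real functions on $O$, with $m$ odd and $r_1\le\dots\le r_m$. For $k\in O$, let $\operatorname{odd}_k(r)$ be the set of germs that occur an odd number of times among the germs $(r_1)_k,\dots,(r_m)_k$.

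**Lemma 4.** *Let $K$ be hereditarily indecomposable and $\Omega\subseteq K\times\mathbb R$. Suppose that a list is given on each member of an open cover of $K$, and that the following hold for every $k$.*

*(i) The set $\operatorname{odd}_k(r)$ is the same for all the given lists $r$ defined at $k$.*

*(ii) Each germ in this set has a representative whose graph lies in $\Omega$.*

*Then $\Omega$ contains the graph of some $x\in U$.*

*Proof.* We may assume that the cover is finite. Let $2n+1$ be the greatest length of a list. Let $\mathcal C$ be the sheaf of germs of continuous real functions, and $\mathcal S$ the open subsheaf of germs having a representative with graph in $\Omega$.

Because a list is ordered, equal germs in it occupy consecutive places. Repeated use of (6) gives

$$W_m\big((r_1)_k,\dots,(r_m)_k\big)=W_l(\xi_1,\dots,\xi_l),\tag{8}$$

where $\xi_1,\dots,\xi_l$ is the increasing enumeration of the chain $\operatorname{odd}_k(r)$.

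As a function of $k$, the left side of (8) is a section of $M^{n^2}\mathcal C$ over the domain of $r$. By (i), these sections agree on overlaps. By (ii), their values lie in $M^{n^2}\mathcal S$. Applying Lemma 2 $n^2$ times, we obtain a global section of $\mathcal S$. This is a continuous function with graph in $\Omega$. □

## 3. The Solvability of Linear and Polynomial Ordered Variational Inequalities

We first specify the mappings under consideration and then attach lists to them.

**Definition 5.** For a continuous real function $F(k,t)$ on $K\times\mathbb R$, put

$$F(x)(k)=F(k,x(k)),\qquad f_F(x)(y)=F(x)\,y\qquad(x,y\in U).\tag{9}$$

The same notation applies to $F\in C(K\times[0,1])$ and $x\in[0,\mathbf 1]$. A *polynomial over $U$* is a function $p(k,t)=\sum_{i=0}^dc_i(k)t^i$ with $c_i\in U$, and we write $p_k=p(k,\cdot)$. An *$\varepsilon$-solution for $F$* is an $x\in[0,\mathbf 1]$ such that $f_F(x)(y-x)\succcurlyeq-\varepsilon\mathbf 1$ for all $y\in[0,\mathbf 1]$.

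Each $f_F(x)$ belongs to $\mathscr L_b(U,U)$. An element $x\in[u,v]$ solves $\mathrm{VOI}([u,v],f_F)$ exactly when $F(k,x(k))(s-x(k))\ge0$ for all $k\in K$ and $s\in[u(k),v(k)]$.

It follows that it suffices to solve problems on $[0,\mathbf 1]$. If $z$ is a solution there for the function $F(k,u(k)+t(v(k)-u(k)))$, then $u+z(v-u)$ is a solution on $[u,v]$ for $F$. This substitution preserves polynomials.

On $K\times[0,1]$, define the nonnegative continuous function

$$\gamma_F(k,t)=\max_{0\le s\le1}F(k,t)(t-s)=\max\{tF(k,t),\,(t-1)F(k,t)\}.\tag{10}$$

Then $x\in[0,\mathbf 1]$ is a solution if and only if $\gamma_F=0$ on its graph. It is an $\varepsilon$-solution if and only if $\gamma_F\le\varepsilon$ there.

Let $p$ be a polynomial over $U$ such that no $p_k$ is the zero polynomial. Define $\theta_k(t)$ to be $-1$ for $t<0$, $\operatorname{sign}p_k(t)$ for $0\le t\le1$, and $1$ for $t>1$. Let $J(k)\subseteq[0,1]$ be the finite set of points where the one-sided limits of $\theta_k$ differ.

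**Lemma 6.** *For such a polynomial, $\gamma_p(k,t)=0$ whenever $t\in J(k)$. Every point of $K$ has an open neighborhood $O$ carrying a list $r$, with values in $[0,1]$, such that*

$$J(k)=\{t:\ t\text{ occurs an odd number of times among }r_1(k),\dots,r_m(k)\},\quad\forall k\in O.\tag{11}$$

*If the leading coefficient of $p$ is a positive constant, we may take $O=K$.*

*Proof.* Let $t\in J(k)$. If $0<t<1$, then $p_k(t)=0$. If $t=0$, then $p_k(0)\ge0$, and if $t=1$, then $p_k(1)\le0$. In each case $\gamma_p(k,t)=0$.

Fix $k_0$, and choose $R>1$ so that $p_{k_0}$ has no complex zero of modulus $R$. By Rouché's theorem, for $k$ in a neighborhood $O$ of $k_0$, the zeros $z_1(k),\dots,z_n(k)$ of $p_k$ in $|z|<R$ form a multiset of constant size that depends continuously on $k$. This multiset is invariant under conjugation. Hence

$$p_k(t)=q_k(t)\prod_{j=1}^n(t-z_j(k)),$$

where $q_k$ is a real polynomial without zeros in $[0,1]$. Evaluate this at a point of $[0,1]$ where $p_{k_0}\ne0$. After shrinking $O$, we see that the sign of $q_k$ on $[0,1]$ does not depend on $k$.

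Form the $n$ numbers $\min\{1,\max\{0,\operatorname{Re}z_j(k)\}\}$. Append the number $1$ if $q_k$ is negative on $[0,1]$. Then append $0$ if this is needed to make the total count odd. Arranging the numbers in nondecreasing order gives a list $r$ on $O$.

A pair of conjugate nonreal zeros contributes a positive factor to $p_k$ and two equal entries to the list. Therefore

$$\theta_k(t)=\prod_{i=1}^m\operatorname{sign}(t-r_i(k))$$

for all but finitely many $t\in(0,1)$. The identity also holds for $t>1$, and it holds for $t<0$ because $m$ is odd. This proves (11).

If the leading coefficient is a positive constant, choose $R$ greater than the moduli of all zeros of all the $p_k$. Then $q_k$ is that constant, and the construction works on all of $K$. □

The following is our main result.

**Theorem 7.** *Let $K$ be a compact Hausdorff space and $U=C(K)$. The following statements are equivalent.*

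*(a) The linear ordered variational inequality (3) is solvable for every $a\in U$ and every order interval $[u,v]$.*

*(b) The problem $\mathrm{VOI}([u,v],f_p)$ is solvable for every polynomial $p$ over $U$ and every order interval $[u,v]$.*

*(c) The problem $\mathrm{OCP}(U^+,f_p)$ is solvable for every polynomial $p$ over $U$ that is feasible, meaning that $p(v)\succcurlyeq0$ for some $v\in U^+$.*

*(d) If $p$ is a polynomial over $U$ and $u,v\in U$ satisfy $p(u)\preccurlyeq0\preccurlyeq p(v)$, then $p(x)=0$ for some $x\in[u\wedge v,u\vee v]$.*

*(e) The space $K$ is a hereditarily indecomposable F-space.*

*Proof.* **(e) implies (b).** We work on $[0,\mathbf 1]$. Assume first that no $p_k$ is zero. We apply Lemma 4 to the lists of Lemma 6 and to

$$\Omega=\{(k,t)\in K\times[0,1]:\gamma_p(k,t)=0\}.$$

Let $r$ and $r'$ be two of these lists, both defined at $k$. Consider all differences between members of the combined collection. Those with zero germ at $k$ vanish on a common neighborhood of $k$. Applying (F2) to the others, we find a point $k'$ in the domains of both lists with the following property: two members have the same value at $k'$ if and only if they have the same germ at $k$.

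By (11), the germ of a member $w$ of either list then belongs to $\operatorname{odd}_k(r)$ exactly when $w(k')\in J(k')$. The same is true for $\operatorname{odd}_k(r')$. This proves condition (i).

Next let $(r_i)_k\in\operatorname{odd}_k(r)$, and suppose that $\gamma_p(\cdot,r_i(\cdot))$ has a nonzero germ at $k$. Include this function in the preceding application of (F2). We obtain a point $k'$ with $r_i(k')\in J(k')$ and $\gamma_p(k',r_i(k'))\ne0$, contrary to Lemma 6. This proves (ii), and Lemma 4 supplies a solution.

For a general $p=\sum c_it^i$, put $h=\sum|c_i|$ and $D=\overline{\{h>0\}}$. We may assume that $D\ne\emptyset$. By (F1), the functions $c_i/h$ extend to continuous functions $e_i$ on $D$. They satisfy $\sum|e_i|=1$ and $c_i=he_i$ on $D$. Since $D$ is a hereditarily indecomposable F-space, the case already treated gives a solution on $D$ for $\sum e_it^i$, and hence for $p$. Extend it to a continuous function from $K$ to $[0,1]$. The extension is a solution, because $p_k=0$ outside $D$.

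**(b) implies (a), (c), and (d).** Statement (a) is the case $p=at$.

For (c), let $x$ be a solution on $[0,v]$. At points where $x<v$, the variational inequality gives $p(x)\ge0$. At the other points, feasibility gives the same inequality. Testing with $y=0$ yields $p(x)x\preccurlyeq0$. Thus $p(x)x=0$, and (2) holds.

For (d), let $z$ be a solution on $[0,\mathbf 1]$ for $q(t)=p(u+t(v-u))$. Then $q(z)=0$ where $0<z<1$, $q(z)\ge0$ where $z=0$, and $q(z)\le0$ where $z=1$. Since $q(0)\preccurlyeq0\preccurlyeq q(\mathbf 1)$, we get $q(z)=0$ everywhere. Take $x=u+z(v-u)$.

**Each of (a), (c), and (d) implies (e).** Let $h\in U$. Under (a), take $a=h$ on $[\mathbf 1,2\cdot\mathbf 1]$. A solution equals $1$ on $\{h>0\}$ and $2$ on $\{h<0\}$. Under (c) or (d), take $p=|h|t-h^+$, for which $p(0)\preccurlyeq0\preccurlyeq p(\mathbf 1)$. A solution equals $1$ on $\{h>0\}$ and $0$ on $\{h<0\}$. In all three cases, $K$ is an F-space.

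Suppose that $K$ is not hereditarily indecomposable. Then there are intersecting continua $H_0,H_1$ and points $k_0\in H_0\setminus H_1$, $k_1\in H_1\setminus H_0$. A difference of two Urysohn functions gives $b\in U$ with

$$\|b\|\le3,\quad b\ge0\text{ on }H_0,\quad b\le0\text{ on }H_1,\quad b(k_0)=3,\quad b(k_1)=-3.\tag{12}$$

Under (a), let $x$ solve (3) with $a=-\mathbf 1$ on $[b-\mathbf 1,b+\mathbf 1]$. Then $x=b+1$ where $x>0$, and $x=b-1$ where $x<0$. So $x$ omits the interval $(0,1)$ on $H_0$. Since $x(k_0)\ge2$, connectedness gives $x\ge1$ on $H_0$. Symmetrically, $x\le-1$ on $H_1$.

Under (c), take $p=(t-1)^2+b-\frac14$, which is feasible with $v=3\cdot\mathbf 1$. A solution $x$ omits the value $\frac14$ on $H_0$ and satisfies $x(k_0)=0$. It omits the value $1$ on $H_1$ and satisfies $x(k_1)>1$. Hence $x<\frac14$ on $H_0$ and $x>1$ on $H_1$.

Under (d), the polynomial $t^3-3t-b$ has a root $x$ with $\|x\|\le3$. This root omits the value $1$ on $H_0$, and $x(k_0)>2$. Hence $x>1$ on $H_0$. Symmetrically, $x<-1$ on $H_1$.

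Each conclusion contradicts $H_0\cap H_1\ne\emptyset$. □

**Remark 8.** Let $Y$ be any Banach lattice and $e$ a nonzero positive element. By Kakutani's representation theorem, the ideal $Y_e$ generated by $e$, with its order unit norm, is a lattice $C(K)$ with unit $e$. Inequalities between elements of $Y_e$ mean the same in $Y_e$ and in $Y$. Theorem 7 therefore also applies to the corresponding problems with domain $Y_e$ and range $Y$.

For approximate solutions, the F-space condition and the restriction to polynomials can both be removed.

**Theorem 9.** *For a compact Hausdorff space $K$, the following statements are equivalent.*

*(a) The space $K$ is hereditarily indecomposable.*

*(b) Every $F\in C(K\times[0,1])$ has an $\varepsilon$-solution for every $\varepsilon>0$.*

*(c) For every $b\in U$, the function $F(k,t)=1-2t-b(k)$ has a $\frac19$-solution.*

*Proof.* Assume (a). By the Stone–Weierstrass theorem, there is a polynomial $p$ over $U$ with $\|F-p\|<\varepsilon/2$ on $K\times[0,1]$. Adding a small multiple of a high power of $t$, we may assume that its leading coefficient is a positive constant. Let $r$ be the list on $K$ given by Lemma 6, and put $\Omega=\{\gamma_p<\varepsilon/2\}$. There is only one list, so condition (i) of Lemma 4 holds.

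Suppose that $\gamma_p(k,r_i(k))>0$. Let $r_\alpha,\dots,r_\beta$ be the members whose value at $k$ is $r_i(k)$. For $k'$ near $k$, their values differ from those of all other members. These values also lie outside $J(k')$, since $\gamma_p$ is positive at them. By (11), each occurs an even number of times within the block. Thus the block has even length, and

$$r_\alpha=r_{\alpha+1},\quad r_{\alpha+2}=r_{\alpha+3},\quad\dots,\quad r_{\beta-1}=r_\beta$$

near $k$. It follows that $(r_i)_k\notin\operatorname{odd}_k(r)$.

Consequently, $\gamma_p(k,r_i(k))=0$ whenever $(r_i)_k\in\operatorname{odd}_k(r)$, and continuity gives (ii). Lemma 4 yields $x\in U$ with graph in $\Omega$. Since $|\gamma_F-\gamma_p|\le\|F-p\|$, this proves (b).

Statement (b) contains (c). Assume (c), and suppose that (a) fails. Choose $b$ as in (12), let $z$ be a $\frac19$-solution, and put $x=b+2z-\mathbf 1=-F(z)$. If $x(k)=\frac12$ for some $k\in H_0$, then $z(k)\le\frac34$ and $\gamma_F(k,z(k))\ge\frac18$, which is impossible. Since $x(k_0)\ge2$, we have $x>\frac12$ on $H_0$. Symmetrically, $x<-\frac12$ on $H_1$, a contradiction. □

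**Corollary 10.** *Let $K$ be hereditarily indecomposable. Let $S\subseteq K\times[0,1]$ be a closed set whose complement is the union of disjoint open sets $V_0\supseteq K\times\{0\}$ and $V_1\supseteq K\times\{1\}$. Then every open neighborhood $N$ of $S$ contains the graph of a continuous function on $K$.*

*Proof.* The sets $V_0\setminus N$ and $V_1\setminus N$ are closed and disjoint. Choose a continuous $F$ equal to $-1$ on the first and to $1$ on the second. By (10), $\gamma_F$ is positive on the compact complement of $N$. For small $\varepsilon$, the graph of an $\varepsilon$-solution therefore lies in $N$. □

Pulling $S$ and $N$ back along a map from $K$ to a graph gives the lifting statement of [7] for closed separators. Corollary 10 allows any space in place of the graph. It applies, in particular, to Bing's hereditarily indecomposable continua of arbitrary dimension [13].

## 4. The Existence of Order-Optimal Solutions

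Since the inequality is tested pointwise, the solution set of $\mathrm{VOI}([u,v],f_F)$ is closed under $\vee$ and $\wedge$. Following [1, Section 4], we ask when it has an order-minimum and an order-maximum. A standard Baire category argument gives the answer.

**Proposition 11.** *For $U=C(K)$, the following statements are equivalent.*

*(a) Every problem (3) has an order-minimum solution.*

*(b) For every continuous $F$ and every order interval, $\mathrm{VOI}([u,v],f_F)$ has order-minimum and order-maximum solutions.*

*(c) The lattice $U$ is $\sigma$-Dedekind complete.*

*Proof.* Assume (c), and consider first $[0,\mathbf 1]$. The least scalar solution at $k$ is

$$\ell(k)=\min\big(\{t\in[0,1]:F(k,t)\ge0\}\cup\{1\}\big).$$

For rational $\rho\in[0,1]$, put $\mu_\rho(k)=\max_{0\le t\le\rho}F(k,t)$. Then $\ell$ is the pointwise supremum of the countably many continuous functions $\rho\min\{1,n\mu_\rho^-\}$, $n\in\mathbb N$. Let $z$ be their supremum in $U$.

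Each set $\{z-\ell\ge1/j\}$ is closed. It has empty interior, since otherwise we could lower $z$ and retain an upper bound. By Baire's theorem, $z=\ell$ on a dense set.

For a general interval, the substitution after Definition 5 now gives an element of $[u,v]$ that equals the least scalar solution on a dense set. By continuity, it is a solution and lies below every other solution. Applying this to $-F(k,-t)$ on $[-v,-u]$ gives the order-maximum. Thus (b) holds, and (b) contains (a).

Assume (a), and take $a=-|h|$ on $[\mathbf 1,2\cdot\mathbf 1]$. The solutions are the elements of this interval that equal $2$ on $\overline{\{h\ne0\}}$. By Urysohn's lemma, the least one equals $1$ elsewhere. Hence $\overline{\{h\ne0\}}$ is open for every $h\in U$, which is equivalent to (c) [10, 3N]. □

## 5. An Application

We now apply Theorem 7 to the question of [5] about connected spaces. The spaces below are the well-known ultracopowers (see [14] and [11, Section 5]). We verify directly the properties that we need.

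**Example 12.** Let $H$ be a hereditarily indecomposable continuum with more than one point, such as the pseudo-arc. Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. Let $U$ be the space of bounded sequences in $C(H)$ modulo those whose norms tend to zero along $\mathcal U$. Then $U=C(K)$ for an infinite compact connected space $K$ that satisfies all the statements of Theorem 7. In particular, polynomials over $C(K)$ satisfy the intermediate value theorem (d).

*Proof.* The algebra $U$ is a quotient of $C(\beta(\mathbb N\times H))$ by a proper closed ideal. So it has the form $C(K)$, with algebraic and lattice operations computed termwise. It contains $C(H)$, and hence $K$ is infinite.

Let $x=(x_j)$ be idempotent. For $\mathcal U$-almost all $j$, we have $\|x_j^2-x_j\|<\frac14$. Since $H$ is connected, either $x_j<\frac12$ everywhere or $x_j>\frac12$ everywhere. One alternative holds for $\mathcal U$-almost all $j$, so $x=0$ or $x=\mathbf 1$. Thus $K$ is connected.

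Given $h=(h_j)$, put $s_j=h_j/(|h_j|+1/j)$. Then $\|s_j|h_j|-h_j\|\le1/j$, so $s=(s_j)$ satisfies $s|h|=h$. Thus $K$ is an F-space.

Finally, given $b=(b_j)$, use Theorem 9 on $H$ to choose a $1/j$-solution $z_j$ for $1-2t-b_j$. By (10), $z=(z_j)$ is an exact solution for $1-2t-b$. Theorem 9 now shows that $K$ is hereditarily indecomposable. □

An infinite connected $K$ has cozero sets whose closures are not open. So, by Proposition 11, some problem (3) in this lattice has solutions but no least solution. The same construction shows that the restriction to one unknown function in Theorem 7(b) is needed.

**Example 13.** There is a hereditarily indecomposable F-space $K$ for which an ordered variational inequality with $X=C(K)^2$, range $C(K)$, and pointwise polynomial mapping has no solution on some order interval.

*Proof.* Let $H\subseteq\mathbb C$ be Bing's pseudo-circle [15], a hereditarily indecomposable continuum that separates the plane. Place $0$ in a bounded component of its complement, and put $\tau(w)=w/|w|$ on $H$. By Eilenberg's theorem [16], the group of continuous maps $H\to\mathbb C\setminus\{0\}$ modulo exponentials is free abelian. A basis consists of the maps $w-\lambda$, with one $\lambda$ from each bounded complementary component. Hence $\tau$ has no continuous square root or cube root on $H$.

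Form $K$ as in Example 12, and regard $\tau$ as a unimodular function on $K$. It has no such root on $K$ either. Indeed, $(z_j)^n=\tau$ would give $\|z_j^n/\tau-1\|<1$ for some $j$. Then $z_j^n/\tau$ would have a continuous logarithm, and $\tau$ would have an $n$th root on $H$.

Identify $x\in C(K)^2$ with $z=x_1+ix_2$, and define

$$\Phi(z)=(z^3-\tau)\,\overline{(z^2-4\tau)},\qquad f(x)(y)=\operatorname{Re}\Phi(z)\,y_1+\operatorname{Im}\Phi(z)\,y_2.\tag{13}$$

Pointwise, $\operatorname{Re}(\Phi(z)\bar z)=|z|^6+O(|z|^4)$ as $|z|\to\infty$, uniformly on $K$. Choose $R$ so that this quantity is positive whenever $|z|\ge R$.

Suppose that $x$ is a solution on $[-R\mathbf 1,R\mathbf 1]^2$. Testing with $y=0$ gives $|z|<R$ everywhere. The solution is therefore interior, and $\Phi(z)=0$. So $K$ is the union of the closed sets $\{z^3=\tau\}$ and $\{z^2=4\tau\}$. They are disjoint, because $|z|=1$ on the first and $|z|=2$ on the second. Since $K$ is connected, one of them is all of $K$, and $\tau$ has a cube root or a square root. This is a contradiction. □

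**Remark 14.** For a general continuous $F$ on a hereditarily indecomposable F-space, Theorem 9 gives approximate solutions. We do not know whether exact solutions must exist.
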